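\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Et}{\mathbb{E}_t}
\newcommand{\ind}{\mathds{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\title{Berry--Esseen and Cram\'er-type theorems for non-degenerate multivariate $U$-statistics with estimated nuisance parameters and measurable kernels}
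\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desgagn\'e, Genest and Ouimet (2024) showed that a non-degenerate multivariate $U$-statistic with estimated nuisance parameters is asymptotically Gaussian, under the null hypothesis and local alternatives, if its kernel is differentiable in these parameters. For estimators that solve smooth estimating equations, their result is sharpened in three ways. The kernel need only be measurable with three moments. The error of the approximation over convex sets is shown to have the optimal order $n^{-1/2}$. For bounded kernels, the null probability that the test statistic exceeds $x^2$ is shown to equal its chi-square approximation up to a factor $\exp[O\{(1+x^3)/\sqrt n\}]$, for all $x$ up to a multiple of $\sqrt n$. Under maximum likelihood estimation, the null results require no continuity of the kernel in any sense. For other estimators and for local alternatives, the only regularity needed bears on two explicit moment matrices.
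\end{abstract}

\section{Introduction}\label{sec:1}

Many goodness-of-fit tests are based on $U$-statistics, whose asymptotic normality in the non-degenerate case goes back to Hoeffding \cite{Hoe}. When the kernel is known, the quality of the normal approximation is well understood. Its absolute error has order $n^{-1/2}$ \cite{CJ,Got}. Results on the tails, which govern small $p$-values and Bahadur efficiency, can be found in \cite{BW,NP}.

Under a composite null hypothesis, the kernel contains parameters that have to be estimated. Limit theorems for this situation are due to Sukhatme \cite{Suk}, Randles \cite{Ran} and Pierce \cite{Pie}; see \cite{CMO,BRB} for degenerate kernels. Desgagn\'e, Genest and Ouimet \cite{DGO} treated vector-valued kernels, under the null hypothesis (their Theorem~1) and under local alternatives (their Theorem~2). They assume that the kernel has continuous, dominated derivatives in the parameter, while Randles bounds its local oscillation. In both cases, the purpose is to replace the statistic by a sum of independent terms, and no rate is obtained.

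General error bounds are available for a sum of independent terms plus a small remainder; see Chen and Shao \cite{CS}, Shao and Zhang \cite{SZ}, and Cai, Yang and Zhang \cite{CYZ}. For real symmetric statistics, Jing et al.\ \cite{JLWZ} give a bound for an adjusted normal approximation that is linear in the variance of the remainder. For regression quantiles, whose remainder has order $n^{-1/4}$, Portnoy \cite{Por} reached the rate $n^{-1/2}(\ln n)^{3/2}$ by working with an exact density. None of these results covers a kernel that is merely measurable, for which the remainder need not even tend to zero.

The aim of this paper is to show that the classical accuracy of the normal approximation survives estimation, however irregular the kernel may be. The theorems of \cite{DGO} are improved in three respects. All smoothness and domination conditions on the kernel are removed. Weak convergence is replaced by a bound of the optimal order $n^{-1/2}$, under the null hypothesis and local alternatives. Finally, the relative error in the tail is controlled up to the large deviation range, which gives a local answer to the question on Bahadur efficiency raised in Section~6 of \cite{DGO}. In return, more is asked of the model and of the estimator, which must be an exact root of a smooth estimating equation. An example shows that asymptotic linearity, the condition used in \cite{DGO}, cannot suffice for measurable kernels.

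The proof does not expand the kernel in the parameter. It fixes the value of the estimator, and thereby freezes the kernel. The change of variables used for this purpose is the one by which Skovgaard \cite{Sko} and Jensen and Wood \cite{JW} studied the density of minimum contrast estimators. It leads to a conditional limit problem of the type considered for sums in \cite{Hol,KLP}. That problem is solved here for vector-valued $U$-statistics, with enough uniformity to integrate over the value of the estimator.

Sections~\ref{sec:2} and~\ref{sec:3} contain the notation and the assumptions. The results are stated in Section~\ref{sec:4} and illustrated in Section~\ref{sec:5}. Their limitations are discussed in Section~\ref{sec:6}. The proofs are gathered in Section~\ref{sec:7}, apart from two lemmas on sums of independent vectors, which are established in Appendix~\ref{app:A}.

\section{Statement of the problem and notation}\label{sec:2}

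Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) vectors in $\R^m$ with Lebesgue density $f(\cdot\mid\eta)$, where $\eta=(\alpha,\theta)$. The vector $\alpha$ collects the components that are known under the null hypothesis, and their null value is taken to be $0$. The vector $\theta\in\R^p$, $p\geq1$, is unknown. The null hypothesis and the local alternatives are
\[
\cH_0:\eta=(0,\theta_0),\qquad \cH_{1,n}(\delta):\eta=(\delta/\sqrt n,\theta_0).
\]
Expectation under $\eta$ is written $\EE_\eta$, and $\EE_\theta$ stands for $\EE_{(0,\theta)}$. The score is $s=\partial_\eta\ln f$. Its $\alpha$- and $\theta$-components at $(0,\theta)$ are denoted $s_{\cK,\theta}$ and $s_{\cU,\theta}$.

Given a symmetric $\R^d$-valued kernel $h_\theta$ of degree $\nu$, set
\[
U_n(\theta)=\binom n\nu^{-1}\sum_{i_1<\cdots<i_\nu}h_\theta(X_{i_1},\ldots,X_{i_\nu}),
\qquad h^{(1)}_\theta(x)=\EE_\theta\{h_\theta(x,X_2,\ldots,X_\nu)\}.
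\]
The estimator $\hat\theta_n$ is a root of $\sum_i\psi_\theta(X_i)=0$, where $\psi_\theta$ takes values in $\R^p$. Define
\[
A_\theta=\EE_\theta(\psi_\theta s_{\cU,\theta}^\top),\quad
B_\theta=\EE_\theta(\psi_\theta s_{\cK,\theta}^\top),\quad
R_\theta=\EE_\theta(\psi_\theta\psi_\theta^\top),\quad
G_\theta=\EE_\theta(h^{(1)}_\theta s_{\cU,\theta}^\top),
\]
and write $A,B,R$ for the values of the first three at $\theta_0$. Further, let
\[
k_\theta=\nu\,(h^{(1)}_\theta-G_\theta A_\theta^{-1}\psi_\theta),\qquad
\Sigma_\theta=\EE_\theta(k_\theta k_\theta^\top),\qquad
M_\theta=\EE_\theta(k_\theta s_{\cK,\theta}^\top).
\]
These two matrices are the asymptotic covariance and the drift found in \cite{DGO}. By construction,
\begin{equation}\label{eq:orth}
\EE_\theta(k_\theta s_{\cU,\theta}^\top)=0.
\end{equation}
The object of study is
\[
T_n=\sqrt n\,\Sigma_{\hat\theta_n}^{-1/2}U_n(\hat\theta_n),
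\]
which may be given any value when it is undefined. The test statistic is $|T_n|^2$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and all sets are Borel sets. The $\mathcal N(0,\Lambda)$ law and its density are denoted $\Phi_\Lambda$ and $\phi_\Lambda$. For random vectors $T,T'$ in $\R^d$, let
\[
d_c(T,T')=\sup_{C\text{ convex}}|\PP(T\in C)-\PP(T'\in C)|.
\]
A map $F$ is called Lipschitz at $\theta_0$ if $|F_\theta-F_{\theta_0}|=O(|\theta-\theta_0|)$. The letters $K$ and $c$ denote positive constants, whose values may change from one occurrence to the next.

\section{Assumptions}\label{sec:3}

Let $\Theta_0$ be the open ball of radius $\rho_0$ around $\theta_0$. The following conditions are imposed for some $\rho_0,K_0\in(0,\infty)$, for every $\theta\in\Theta_0$ and, separately, for every $\eta\in\{|\alpha|<\rho_0\}\times\Theta_0$. All functions are jointly Borel measurable in the observations and the parameter.

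\begin{enumerate}[label=B\arabic*]
\item\label{B1} One has $\EE_\theta(h_\theta)=0$, $\EE_\eta|h_\theta|^3\leq K_0$ and $\Sigma_\theta\geq K_0^{-1}\Id$.

\item\label{B2} The set $\{x:f(x\mid\eta)>0\}$ does not depend on $\eta$. For $x$ in this set, $\eta\mapsto f(x\mid\eta)$ is continuously differentiable. Along each line segment, its gradient is absolutely continuous, with a derivative per unit length bounded in norm by $b(x\mid\eta)f(x\mid\eta)$, where $\EE_\eta\{|s(X_1\mid\eta)|^3+b(X_1\mid\eta)^{3/2}\}\leq K_0$.

\item\label{B3} One has $\EE_\theta(\psi_\theta)=0$ and $|A_\theta^{-1}|\leq K_0$. The map $\theta\mapsto\psi_\theta(x)$ is twice continuously differentiable. This map and its first two derivatives are bounded by $L(x)$, where $\EE_\eta(L^{4p+8})\leq K_0$.

\item\label{B4} There is an open ball $O\subset\R^m$ on which $K_0^{-1}\leq f(\cdot\mid\eta)\leq K_0$, such that $\psi$ and $\partial_x\psi$ are continuous on $O\times\Theta_0$ and $\psi_{\theta_0}(O)$ lies in no affine hyperplane.

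\item\label{B5} For each $\rho\in(0,\rho_0)$, the probability that $\hat\theta_n$ fails to be a root of the estimating equation with $|\hat\theta_n-\theta_0|<\rho$ is $O(n^{-1/2})$, uniformly over the hypotheses under consideration.
\end{enumerate}

Assumption~\ref{B1} is the only one that involves the kernel. It bounds moments one value of $\theta$ at a time, so $\sup_\theta|h_\theta|$ may be infinite everywhere.

Assumptions~\ref{B2} and~\ref{B3} are regularity conditions of the classical kind. For a smooth model, one takes $b=|\partial^2_\eta f|/f$. Assumption~\ref{B4} gives the estimator an absolutely continuous component. It is automatic, after reducing $\rho_0$, if $f$ is positive and jointly continuous and $\psi$ is continuously differentiable on $\R^m\times\Theta_0$. Indeed, the invertibility of $A$ implies that of $R$, so any sufficiently large ball will do.

Assumption~\ref{B5} says that a consistent root has been selected. When the root is a continuous function of sample moments with finite variances, it follows from Chebyshev's inequality.

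\section{Accuracy of the Gaussian approximation to the multivariate \texorpdfstring{$U$}{U}-statistic}\label{sec:4}

Three theorems are stated in this section. They concern the null distribution, local alternatives, and the tail of the null distribution, in this order. The dependence of the kernel on $\theta$ enters only through
\[
N_\theta=\Sigma_\theta^{-1/2}\,\EE_\theta(k_\theta\psi_\theta^\top)\,R_\theta^{-1/2},
\qquad \tilde M_\theta=\Sigma_\theta^{-1/2}M_\theta .
\]
Outside $\Theta_0$, these matrices are given their values at $\theta_0$. Let $\cY$ and $\cZ$ be independent standard Gaussian vectors in $\R^d$ and $\R^p$, and set
\[
\vartheta_n=\theta_0+n^{-1/2}A^{-1}(R^{1/2}\cZ+B\delta),\qquad
T_n^\star(\delta)=\tilde M_{\vartheta_n}\delta+N_{\vartheta_n}\cZ+(\Id-N_{\vartheta_n}N_{\vartheta_n}^\top)^{1/2}\cY .
\]

\begin{thm}\label{thm:1}
Let \ref{B1}--\ref{B5} be satisfied. Under $\cH_0$, one has $d_c\{T_n,T_n^\star(0)\}\leq K/\sqrt n$ for all $n\geq\nu$. If $N_\theta$ is Lipschitz at $\theta_0$, then
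\begin{equation}\label{eq:BE}
d_c(T_n,\cY)\leq\frac K{\sqrt n},\qquad
\sup_{x\geq0}\big|\PP(|T_n|^2\leq x)-\PP(\chi_d^2\leq x)\big|\leq\frac K{\sqrt n}.
\end{equation}
For the maximum likelihood estimator, i.e., when $\psi_\theta=s_{\cU,\theta}$, one has $N_\theta\equiv0$. In that case, \eqref{eq:BE} holds for every kernel satisfying \ref{B1}.
\end{thm}

\begin{rem}
The order $n^{-1/2}$ cannot be improved; see Section~\ref{sec:ex1}. The proof shows that $K$ depends on the kernel only through $d$, $\nu$, $K_0$ and the Lipschitz bound. The kernel may therefore vary with~$n$.
\end{rem}

\begin{thm}\label{thm:2}
Fix $\bar\delta\in(0,\infty)$ and let \ref{B1}--\ref{B5} be satisfied. Under $\cH_{1,n}(\delta)$, one has $d_c\{T_n,T_n^\star(\delta)\}\leq K/\sqrt n$, uniformly in $|\delta|\leq\bar\delta$. If $N_\theta$ and $\tilde M_\theta$ are Lipschitz at $\theta_0$, then, with the same uniformity,
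\begin{equation}\label{eq:BEalt}
d_c(T_n,\tilde M_{\theta_0}\delta+\cY)\leq\frac K{\sqrt n},\qquad
\sup_{x\geq0}\big|\PP(|T_n|^2\leq x)-\PP\{\chi_d^2(|\tilde M_{\theta_0}\delta|^2)\leq x\}\big|\leq\frac K{\sqrt n},
\end{equation}
where $\chi_d^2(\zeta)$ is a chi-square variable with noncentrality parameter $\zeta$.
\end{thm}

\begin{rem}\label{rem:inv}
If $N_\theta$ and $\tilde M_\theta$ are only continuous at $\theta_0$, then $T_n^\star(\delta)$, and hence $T_n$, has the Gaussian limit found in \cite{DGO}. Suppose that $\theta=(\mu,\sigma)$ is a location--scale parameter, and that $h_\theta$ and $\psi_\theta$ are fixed functions of the standardized observations $(x_i-\mu)/\sigma$. Both matrices are then constant, whatever the kernel.
\end{rem}

An absolute error bound says nothing about $p$-values much smaller than $n^{-1/2}$. The next result covers them down to exponentially small levels.

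\begin{thm}\label{thm:3}
Let \ref{B1}--\ref{B5} be satisfied, with $N_\theta$ Lipschitz at $\theta_0$. Suppose that $|h_\theta|\leq K_0$ for $\theta\in\Theta_0$, that $\EE_{\theta_0}(e^{L/K_0})\leq K_0$, and that for each $\rho$ the probability in \ref{B5} is exponentially small in $n$. Then, under $\cH_0$, for all $n\geq K$ and $0\leq x\leq c\sqrt n$,
\begin{equation}\label{eq:Cramer}
\left|\ln\frac{\PP(|T_n|^2>x^2)}{\PP(\chi_d^2>x^2)}\right|\leq K\,\frac{1+x^3}{\sqrt n}.
\end{equation}
\end{thm}

Thus the ratio of the tails tends to $1$ for $x=o(n^{1/6})$, which is Cram\'er's range for sums. At the other end of the range, one obtains the following consequence.

\begin{cor}\label{cor:1}
In the setting of Theorem~\ref{thm:3}, let $\pi_n$ be the $p$-value of $|T_n|^2$ computed from its exact law under $\cH_0$. If $|T_n|^2/n\to\beta\in(0,c^2)$ in probability under a fixed alternative, then under that alternative
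\[
\big|-2n^{-1}\ln\pi_n-\beta\big|\leq K\beta^{3/2}+o_{\PP}(1).
\]
\end{cor}

The number $\beta$ is the approximate Bahadur slope, so exact and approximate slopes agree to first order as $\beta\to0$. The last result of this section shows that two features of Theorem~\ref{thm:1} are unavoidable. Only an efficient estimator can work for every kernel, and an exact root cannot be replaced by an arbitrary approximate one.

\begin{prp}\label{prp:1}
\begin{enumerate}[label=\upshape(\alph*)]
\item Let \ref{B2}--\ref{B5} be satisfied, and suppose that $\psi_{\theta_0}$ is not almost surely a linear function of $s_{\cU,\theta_0}$. Then there is a bounded kernel, satisfying \ref{B1} for some $\rho_0$, for which $T_n$ has a limit under $\cH_0$ that is not standard normal.
\item In the $\mathcal N(\theta,1)$ model, there is a bounded kernel satisfying \ref{B1} with the following property. For every sequence $\varepsilon_n>0$, some estimator $\tilde\theta_n$ within $\varepsilon_n$ of the sample mean satisfies $\liminf_nU_n(\tilde\theta_n)\geq1/2$ almost surely.
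\end{enumerate}
\end{prp}

\section{Examples}\label{sec:5}

The two testing problems studied in \cite{DGO} are taken up again here. In both, $\theta=(\mu,\sigma)$ and $y=(x-\mu)/\sigma$.

\subsection{Example 1: Goodness-of-fit tests for the normal distribution}\label{sec:ex1}

Let $f(x\mid\eta)=2\sigma^{-1}\phi(y)\Phi(\alpha y)$ be the skew-normal density, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Let $\hat\theta_n$ be the maximum likelihood estimator under normality.

\begin{prp}\label{prp:2}
Let $h_\theta(x_1,\ldots,x_\nu)=h(y_1,\ldots,y_\nu)$, where $h$ is any bounded symmetric Borel function. Suppose that, for standard normal arguments, $h$ is centered and $h^{(1)}$ has a nonsingular covariance matrix. Then \eqref{eq:BE}, \eqref{eq:BEalt} and \eqref{eq:Cramer} hold.
\end{prp}

This covers the Wilcoxon-type kernel $\ind\{y_1+y_2\geq0\}-1/2$, for which $\Sigma_\theta=1/3-1/\pi$ and $M_\theta=0$ by Proposition~3 of \cite{DGO}. It also covers the chi-square statistic of Rao and Robson \cite{RR}, where the cells for the standardized data may be arbitrary Borel sets of positive measure.

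For $h(y)=\ind\{y>0\}-1/2$, the statistic $T_n$ lives on a lattice whose span is a constant multiple of $n^{-1/2}$. An open interval between two adjacent values of $|T_n|$ near the origin has probability zero. Hence both distances in \eqref{eq:BE} are at least $c/\sqrt n$.

\subsection{Example 2: Goodness-of-fit test for the exponential power distribution}

Fix $\lambda>0$. The asymmetric power densities of Section~5.1 of \cite{DGO} can be written as
\[
f(x\mid\eta)=\sigma^{-1}c_0(\alpha)\exp\{-c_\pm(\alpha)|y|^{\lambda+\alpha_2}\},
\]
where the subscript is the sign of $y$, the functions $c_0,c_+,c_-$ are smooth and positive, and $c_\pm(0)=1/\lambda$. The modified score test uses the kernel $h_\theta=s_{\cK,\theta}$. Its components are $-2|y|^\lambda\mathrm{sign}(y)$ and the centered version of $-\lambda^{-1}|y|^\lambda\ln|y|$.

\begin{prp}\label{prp:3}
If $\lambda>4/3$ and $\hat\theta_n$ matches the first two moments, then \eqref{eq:BE} and \eqref{eq:BEalt} hold for the modified score test.
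\end{prp}

This supplies the rate in Proposition~2 of \cite{DGO}, in particular for the value $\lambda=1.5$ used in the numerical study of that paper.

\section{Discussion}\label{sec:6}

The results above show that the regularity needed for plugging in an estimator can be placed on the estimator rather than on the kernel, at no cost in the order of accuracy. Several questions are left open.

First, sample quantiles and other roots of nonsmooth equations are excluded by \ref{B3}. For such estimators and differentiable kernels, the limit theorems of \cite{DGO} are not superseded.

Second, Corollary~\ref{cor:1} determines Bahadur slopes only to first order near the null hypothesis. The full large deviation function is not identified.

Third, the change of variables used below remains valid for degenerate kernels. It would have to be combined with a conditional approximation theorem for quadratic forms.

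\section{Proofs of the main results}\label{sec:7}

The following standard bound is used repeatedly \cite[Section~3]{BR}. For every convex $C\subseteq\R^d$ and $s>0$,
\begin{equation}\label{eq:shell}
\PP\{\dist(\cY,\partial C)\leq s\}\leq Ks,
\end{equation}
where $K$ depends only on $d$. Note that the set $\{\dist(\cdot,\partial C)\leq s\}$ is the difference of two nested convex sets.

\begin{proof}[\bf Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
Theorem~\ref{thm:1} corresponds to $\delta=0$, and its last assertion follows from \eqref{eq:orth}. Below, $\PP$ and $\EE$ refer to $\eta=(\delta/\sqrt n,\theta_0)$, and $\|\cdot\|_r$ is the norm of $L^r(\PP)$. A small constant $\rho>0$ is fixed, and $n$ may be assumed large. The variables $\theta$ and $t$ are always related by
\[
\theta=\theta_0+t/\sqrt n,
\]
and $|t|<\rho\sqrt n$ unless otherwise stated. Put $q=p+2$.

\medskip\noindent\emph{Step 1: Moments at a fixed value of the parameter.}
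For a function $F$ of at most $2\nu$ observations, let $[F]_r=\sup_\eta(\EE_\eta|F|^r)^{1/r}$. Apply Taylor's formula to the product density along the segment from $\eta$ to $\eta'$. By \ref{B2} and H\"older's inequality,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|\EE_{\eta'}F-\EE_\eta F|&\leq K|\eta'-\eta|\,[F]_{3/2},\\
\Big|\EE_{\eta'}F-\EE_\eta F-\EE_\eta\Big\{F\sum_is(X_i\mid\eta)^\top\Big\}(\eta'-\eta)\Big|&\leq K|\eta'-\eta|^2\,[F]_3.
\end{aligned}
\end{equation}
Expanding both sides of $\EE_{\theta'}\psi_\theta=\EE_{\theta'}(\psi_\theta-\psi_{\theta'})$ as $\theta'\to\theta$ gives $A_\theta=-\EE_\theta(\partial_\theta\psi_\theta)$. By \ref{B3} and \eqref{eq:taylor}, $R_\theta$ is Lipschitz. It is uniformly positive definite because $|v^\top A_\theta|^2\leq Kv^\top R_\theta v$ for all $v$.

Introduce the kernel
\[
\tilde h_\theta(x_1,\ldots,x_\nu)=\Sigma_\theta^{-1/2}\Big\{h_\theta(x_1,\ldots,x_\nu)-G_\theta A_\theta^{-1}\sum_{i=1}^\nu\psi_\theta(x_i)\Big\},
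\]
which satisfies $[\tilde h_\theta]_3\leq K$. Let $T_n(\theta)$ be $\sqrt n$ times its $U$-statistic. Then $T_n=T_n(\hat\theta_n)$ whenever $\hat\theta_n$ is a root in $\Theta_0$. For fixed $\theta$, define
\begin{gather*}
g_\theta(x)=\nu\{\EE\tilde h_\theta(x,X_2,\ldots,X_\nu)-\EE\tilde h_\theta\},\qquad
Y_i=g_\theta(X_i),\qquad Z_i=\psi_\theta(X_i)-\EE\psi_\theta,\\
(S_Y,S_Z)=n^{-1/2}\sum_{i=1}^n(Y_i,Z_i),\qquad
a_\theta=\sqrt n\,\EE\tilde h_\theta,\qquad z_\theta=-\sqrt n\,\EE\psi_\theta .
\end{gather*}
Writing $\Psi_n(\theta)=n^{-1/2}\sum_i\psi_\theta(X_i)$, one has
\[
T_n(\theta)=a_\theta+S_Y+D,\qquad \Psi_n(\theta)=S_Z-z_\theta,
\]
where $D$ collects the terms of order at least $2$ in the Hoeffding decomposition.

Let $\Lambda_\theta$ be the covariance matrix of $(Y_1,Z_1)$, and put
\[
\Lambda^\star_\theta=\begin{bmatrix}\Id&N_\theta R^{1/2}\\R^{1/2}N_\theta^\top&R\end{bmatrix}.
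\]
It is claimed that
\begin{equation}\label{eq:moments}
|a_\theta-\tilde M_\theta\delta|+|z_\theta-At+B\delta|\leq K\frac{(1+|t|)^2}{\sqrt n},
\qquad |\Lambda_\theta-\Lambda_\theta^\star|\leq K\frac{1+|t|}{\sqrt n}.
\end{equation}
To see this, use \eqref{eq:taylor} with $\eta=(0,\theta)$ and $\eta'=(\delta/\sqrt n,\theta_0)$, so that the law moves while the kernel stays fixed. Under $(0,\theta)$, the kernel $\tilde h_\theta$ is centered and its first projection is $\nu^{-1}\Sigma_\theta^{-1/2}k_\theta$. Hence \eqref{eq:orth} and the second line of \eqref{eq:taylor} give the bound for $a_\theta$. The first line gives the bound for $\Lambda_\theta$ when applied to $\psi_\theta\psi_\theta^\top$, to $\tilde h_\theta\psi_\theta(X_1)^\top$, and to the product of two copies of $\tilde h_\theta$ sharing one argument. For $z_\theta$, expand $\psi_\theta$ around $\theta_0$, and note that $\EE\psi_{\theta_0}=B\delta/\sqrt n+O(1/n)$ and $\EE\,\partial_\theta\psi_{\theta_0}=-A+O(n^{-1/2})$.

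Next, the eigenvalues of $\Lambda^\star_\theta$ lie in $[K^{-1},K]$. Indeed, let $F=u^\top\Sigma_\theta^{-1/2}k_\theta+v^\top R_\theta^{-1/2}\psi_\theta$. By \eqref{eq:orth}, $\EE_\theta(Fs_{\cU,\theta}^\top)=v^\top R_\theta^{-1/2}A_\theta$. Therefore $|v|\leq K(\EE_\theta F^2)^{1/2}$, and $|u|\leq(\EE_\theta F^2)^{1/2}+|v|$ by the triangle inequality. For small $\rho$, it follows from \eqref{eq:moments} that the eigenvalues of $\Lambda_\theta$ also lie in $[K^{-1},K]$, and that
\begin{equation}\label{eq:z}
K^{-1}(1+|t|)\leq1+|z_\theta|\leq K(1+|t|).
\end{equation}

For $0<\varepsilon\leq n^{-1/2}$, let $u_\varepsilon$ be the uniform density on the centered ball of radius $\varepsilon$ in $\R^p$. No constant below depends on $\varepsilon$. For $w\in\R^d$, define
\begin{align*}
p_n(w,t)&=|\det A|\int\phi_{\Lambda_\theta}(w-a_\theta,z_\theta+v)\,u_\varepsilon(v)\,\rd v,\\
p_n^\star(w,t)&=|\det A|\,\phi_{\Lambda_\theta^\star}(w-\tilde M_\theta\delta,At-B\delta).
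\end{align*}
Extended to all $t\in\R^p$, the function $p_n^\star$ is the joint density of $T_n^\star(\delta)$ and $\sqrt n(\vartheta_n-\theta_0)$. It gives exponentially small mass to $\{|t|\geq\rho\sqrt n\}$. By \eqref{eq:moments},
\begin{equation}\label{eq:gauss}
\Big|\ln\frac{p_n}{p_n^\star}\Big|\leq K\frac{1+|t|}{\sqrt n}(1+|w|+|t|)^2,
\qquad |p_n-p_n^\star|\leq\frac K{\sqrt n}\,e^{-(|w|^2+|t|^2)/K}.
\end{equation}
The second inequality follows from the first when $\rho$ is small, because $(1+|t|)/\sqrt n\leq2\rho$.

\medskip\noindent\emph{Step 2: A smooth component of the estimating function.}
By \ref{B4}, the partial derivatives in $x$ of $\psi_{\theta_0}$, taken over all points of $O$, span $\R^p$. Choose points $x^1,\ldots,x^p\in O$, and one coordinate for each, so that the corresponding derivatives form an invertible matrix. Let $\cG$ be the product of small closed cubes around these points.

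View $\sum_{i=1}^p\psi_\theta(x_i)$ on $\cG$ as a function of the $p$ selected coordinates, the others being fixed. If the cubes and $\rho$ are small, its Jacobian matrix stays close to that invertible matrix. The map is then injective and its determinant is bounded away from zero. Consequently, the event $\{(X_1,\ldots,X_p)\in\cG\}$ has probability at least $c$, and the law of $Z_1+\cdots+Z_p$ restricted to it has a bounded density with bounded support, uniformly in $\theta$ and $\delta$. Thus Lemma~\ref{lem:1} of Appendix~\ref{app:A} applies to $(Y_i,Z_i)$.

Divide the sample into consecutive groups of $p$ observations, and call a group good if it falls in $\cG$. Also divide it into $\nu+1$ consecutive blocks, of size at least $cn$ each, without cutting any group. Every set of $\nu$ indices misses at least one block. Let $\cE$ be the event that each block contains a good group, so that $\PP(\cE^c)\leq Ke^{-n/K}$. Define
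\[
\Et(F)=\EE\big[F\,\ind_{\cE}\,u_\varepsilon\{\Psi_n(\theta)\}\big].
\]
For any one group, the density bound gives
\begin{equation}\label{eq:crude}
\EE\big[\ind\{\text{the group is good}\}\,u_\varepsilon\{\Psi_n(\theta)\}\bigm|\text{all other observations}\big]\leq Kn^{p/2}.
\end{equation}
Suppose that $\cE$ is replaced by the larger event that some group is good. On the difference of these events, one group is good and another block contains no good group. By \eqref{eq:crude} and a union bound, the replacement changes $\Et(F)$ by at most $Ke^{-n/K}$ when $|F|\leq1$. Lemma~\ref{lem:1} and \eqref{eq:z} therefore yield, for convex $C$,
\begin{equation}\label{eq:main}
\Big||\det A|\,\Et\big(\ind\{a_\theta+S_Y\in C\}\big)-\int_Cp_n(w,t)\,\rd w\Big|\leq\frac K{\sqrt n}(1+|t|)^{-q}.
\end{equation}

Now let $F\geq0$ depend only on the observations outside one block. For convex $C$ and $s\geq n^{-1/2}$, one has
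\begin{equation}\label{eq:block}
\Et(F)\leq\frac{K\|F\|_{4/3}}{(1+|t|)^q},\qquad
\Et\big[F\,\ind\{\dist(a_\theta+S_Y,\partial C)\leq s\}\big]\leq\frac{Ks\|F\|_{4/3}}{(1+|t|)^q}.
\end{equation}
To prove this, retain from $\cE$ only the condition on that block, and condition on the other blocks. Let $S'$ be their contribution to $S_Z$. Lemma~\ref{lem:1} for the block, together with \eqref{eq:shell}, bounds the two conditional expectations by $KF(1+|z_\theta-S'|)^{-q}$ and by $s$ times this quantity. Since
\[
(1+|z_\theta-S'|)^{-q}\leq K(1+|t|)^{-q}(1+|S'|)^q,
\]
and $\EE|S'|^{4q}\leq K$ by \ref{B3} and Rosenthal's inequality, \eqref{eq:block} follows from H\"older's inequality.

\medskip\noindent\emph{Step 3: Change of variables.}
Let $W$ be the norm of the centered sum of the vectors $(\psi_{\theta_0},\partial_\theta\psi_{\theta_0},L)(X_i)$, divided by $\sqrt n$. Let $\Gamma=\{W\leq c_0\sqrt n\}$, where $c_0$ is small compared with $\rho$. Then $\PP(\Gamma^c)\leq K/n$. On $\Gamma$, the derivative $\dot\Psi_n=n^{-1}\sum_i\partial_\theta\psi_\theta(X_i)$ of $\Psi_n$ with respect to $t$ satisfies
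\[
|\dot\Psi_n+A|\leq K(1+W+|t|)/\sqrt n,
\]
while $|\Psi_n(\theta_0)|\leq W+K$. Hence, for $|v|\leq1$, the map $t\mapsto t+A^{-1}\{\Psi_n(\theta)-v\}$ is a $1/2$-contraction of the closed ball of radius $\rho\sqrt n$ into its interior. So $\Psi_n$ is injective on this ball, and $\Psi_n(\theta)=v$ has exactly one solution $\theta(v)$ there, which is continuous in $v$. By \ref{B5}, outside an event of probability $O(n^{-1/2})$, both $\Gamma$ and $\cE$ occur and $\hat\theta_n=\theta(0)$.

The variable $J=\ind_\Gamma|\det\dot\Psi_n|$ satisfies, both on and off $\Gamma$,
\begin{equation}\label{eq:J}
0\leq J\leq K,\qquad \big|J-|\det A|\big|\leq K(1+W+|t|)/\sqrt n .
\end{equation}
Let $v_1$ be uniform on the unit ball and independent of the data, and set $\theta_\varepsilon=\theta(\varepsilon v_1)$. For any nonnegative Borel function $F$ of the data and the parameter, the substitution $v=\Psi_n(\theta)$ and Fubini's theorem give
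\begin{equation}\label{eq:KR}
\EE\{\ind_{\Gamma\cap\cE}F(\theta_\varepsilon)\}=\int_{|t|<\rho\sqrt n}\Et\{JF(\theta)\}\,\rd t .
\end{equation}

Although the kernel is only measurable, one has, for fixed $n$,
\begin{equation}\label{eq:lusin}
T_n(\theta_\varepsilon)\to T_n\{\theta(0)\}\quad\text{in probability on }\Gamma\cap\cE\text{ as }\varepsilon\to0.
\end{equation}
Indeed, fix a set $I$ of $\nu$ indices and write $X_I=(X_i)_{i\in I}$. On $\cE$, some good group is disjoint from $I$. By \eqref{eq:crude} and \eqref{eq:KR}, the law of $(X_I,\theta_\varepsilon)$ restricted to $\Gamma\cap\cE$ is bounded above by a finite measure $\varpi$ that does not depend on $\varepsilon$. One can take for $\varpi$ a multiple of the product of the law of $X_I$ and Lebesgue measure on $\{|\theta-\theta_0|<\rho\}$. As $\theta_\varepsilon\to\theta(0)$, the same bound holds for $(X_I,\theta(0))$. By Lusin's theorem, $\tilde h$ agrees with a jointly continuous function outside a set of arbitrarily small $\varpi$-measure. Each of the finitely many summands of $T_n(\theta_\varepsilon)$ thus converges in probability, which proves \eqref{eq:lusin}.

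\medskip\noindent\emph{Step 4: The degenerate terms and the Jacobian.}
One can write
\[
D=\sqrt n\binom n\nu^{-1}\sum_{I}h^\circ(X_I),\qquad
h^\circ(x_1,\ldots,x_\nu)=\tilde h_\theta(x_1,\ldots,x_\nu)-\EE\tilde h_\theta-\frac1\nu\sum_{i=1}^\nu g_\theta(x_i).
\]
For a nonempty set $\cJ$ of blocks, let $D_\cJ$ be the same expression with $I$ restricted to miss all blocks in $\cJ$. Two summands are uncorrelated unless they share at least two indices, so $\EE|D_\cJ|^2\leq K/n$. Every $I$ misses a block, so inclusion--exclusion gives $|D|\leq\ell\max_\cJ|D_\cJ|$, where $\ell=2^{\nu+1}$.

Let $u\geq1$. If $\sqrt n|D|>\ell u$, then $2^i\ell u<\sqrt n|D|\leq2^{i+1}\ell u$ for some integer $i\geq0$, and $\sqrt n|D_\cJ|>2^iu$ for some $\cJ$. Applying \eqref{eq:block} with $F$ the indicator of the latter event, one finds
\begin{multline}\label{eq:D}
\Et\big[\ind\{\dist(a_\theta+S_Y,\partial C)\leq|D|,\ \sqrt n|D|>\ell u\}\big]\\
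\leq\frac K{\sqrt n\,(1+|t|)^q}\sum_\cJ\sum_{i\geq0}2^iu\,\PP(\sqrt n|D_\cJ|>2^iu)^{3/4}.
\end{multline}
For $u=1$, Chebyshev's inequality bounds the double sum by $K\sum_i2^{-i/2}$. The case $\sqrt n|D|\leq\ell$ is covered by \eqref{eq:block} with $F=1$. Since adding $D$ can change membership in $C$ only if $\dist(a_\theta+S_Y,\partial C)\leq|D|$, it follows that
\begin{equation}\label{eq:noD}
\Et\big|\ind\{T_n(\theta)\in C\}-\ind\{a_\theta+S_Y\in C\}\big|\leq Kn^{-1/2}(1+|t|)^{-q}.
\end{equation}

Similarly, $W\leq\ell\max_jW_j$, where $W_j$ is defined like $W$ with the sum restricted to the $j$th block. Each $W_j$ is independent of some other block and $\|W_j\|_2\leq K$. By \eqref{eq:block} and \eqref{eq:J},
\begin{equation}\label{eq:noJ}
\Et\big|J-|\det A|\big|\leq Kn^{-1/2}(1+|t|)^{1-q}.
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Take $F(\theta)=\ind\{T_n(\theta)\in C\}$ in \eqref{eq:KR}, and apply \eqref{eq:noJ}, \eqref{eq:noD}, \eqref{eq:main} and \eqref{eq:gauss} in turn. The errors are integrable in $t$ because $q-1>p$. Hence
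\[
\big|\PP\{\Gamma\cap\cE,\ T_n(\theta_\varepsilon)\in C\}-\PP\{T_n^\star(\delta)\in C\}\big|\leq K/\sqrt n
\]
for all convex $C$ and all $\varepsilon$. Apply this to open outer and closed inner parallel sets of $C$, and let $\varepsilon\to0$ by means of \eqref{eq:lusin}. As $T_n^\star(\delta)$ has a density, the bound passes to $T_n\{\theta(0)\}$. By Step~3, it passes to $T_n$. This proves the first assertion of both theorems.

Under the Lipschitz conditions, \eqref{eq:moments} remains true with $N_{\theta_0}$ and $\tilde M_{\theta_0}\delta$ in place of $N_\theta$ and $\tilde M_\theta\delta$. The argument then applies with these values, for which $T_n^\star(\delta)$ has the law of $\tilde M_{\theta_0}\delta+\cY$. Taking $C$ to be a ball gives the chi-square bounds.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
The notation of the preceding proof is kept, with $\delta=0$ and with $N_{\theta_0}$ in place of $N_\theta$. The first marginal of $p_n^\star$ is then standard Gaussian. The vector $(Y_1,Z_1)$ is bounded by $K\{1+|\psi_\theta(X_1)|\}$, so Lemma~\ref{lem:2} applies to it with $z=z_\theta$, provided that $\rho$ is small. By Bernstein's inequality, $\PP(\Gamma^c)\leq Ke^{-n/K}$.

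Let $1\leq r\leq c_1\sqrt n$. For nonnegative quantities, write $a\preceq a'$ if
\[
a\leq e^{Kr^3/\sqrt n}a'+Kn^{-1/2}e^{-r^2/K},
\]
where $K$ does not depend on $n,r,x,\varepsilon$. Write $a\asymp a'$ if the relation holds in both directions. If $c_1$ is small, a fixed number of these relations can be chained, and additive terms $Ke^{-n/K}$ are absorbed. For $x\in\R$, set $\bar F(x)=\PP(|\cY|>x)$ and
\begin{gather*}
I_0(x)=|\det A|\int\Et\big(\ind\{|a_\theta+S_Y|>x\}\big)\rd t,\qquad
I_1(x)=\int\Et\big(J\,\ind\{|a_\theta+S_Y|>x\}\big)\rd t,\\
I_2(x)=\int\Et\big(J\,\ind\{|T_n(\theta)|>x\}\big)\rd t=\PP\{\Gamma\cap\cE,\ |T_n(\theta_\varepsilon)|>x\}.
\end{gather*}

First, Lemma~\ref{lem:2}, \eqref{eq:z} and the observation following \eqref{eq:crude} give $I_0(x)\asymp\iint_{|w|>x}p_n$. Use the first bound in \eqref{eq:gauss} where $|w|+|t|\leq r$, and the second one elsewhere. This yields $I_0(x)\asymp\bar F(x)$.

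Second, by \eqref{eq:J}, $J=|\det A|e^{O(r/\sqrt n)}$ when $W\leq\ell r$ and $|t|\leq r$. Otherwise,
\[
\big|J-|\det A|\big|\leq\frac K{\sqrt n}\Big(\sum_jW_j\ind\{W_j>r\}+|t|\,\ind\{|t|>r\}\Big).
\]
Bernstein's inequality gives $\|W_j\ind\{W_j>r\}\|_{4/3}\leq Ke^{-r^2/K}$, so the sum is controlled by \eqref{eq:block}. The last term is controlled by the bound $\Et(1)\leq Ke^{-|t|^2/K}$, which follows from Lemma~\ref{lem:2} with $r=1$ and $C=\emptyset$. Thus $I_1(x)\asymp I_0(x)$.

Third, the terms in $\psi_\theta$ cancel from $h^\circ$, which is therefore bounded. By Proposition~2.3 of \cite{AG}, a completely degenerate $U$-statistic $U$ of order $j$, based on $n$ observations and a kernel bounded by $1$, satisfies $\PP(n^{j/2}|U|>v)\leq K\exp(-v^{2/j}/K)$. For $j\geq2$, this implies $\PP(n|U|>u)\leq Ke^{-u/K}$, because the event is empty for $u>n$ and $u^{2/j}n^{1-2/j}\geq u$ for $u\leq n$. Each $D_\cJ/\sqrt n$ is either zero or a bounded multiple of the $U$-statistic with kernel $h^\circ$ on a subsample of size at least $cn$. Its Hoeffding decomposition thus gives
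\[
\PP(\sqrt n|D_\cJ|>u)\leq Ke^{-u/K}.
\]
For $u=r^2$, the double sum in \eqref{eq:D} is then at most $Ke^{-r^2/K}$. Let $x\geq0$ and $s=\ell r^2/\sqrt n$, and take $C=\{|w|\leq x\}$. Outside the event in \eqref{eq:D}, either $|D|\leq s$ or adding $D$ does not change membership in $C$. Hence $I_1(x+s)\preceq I_2(x)\preceq I_1(x-s)$.

Together, the three comparisons give
\[
\bar F(x+s)\preceq I_2(x)\preceq\bar F(x-s).
\]
Choose $r=K_1(1+x)$, with $K_1\geq1$ so large that $e^{-r^2/K}\leq e^{-(1+x)^2}\leq K\bar F(x)$. This choice is admissible for large $n$ and $x\leq2c\sqrt n$, if $c$ is small. The hazard rate of $|\cY|$ at $y$ is at most $K(1+|y|)$, and $s\leq Kr$. Therefore $\bar F(x\pm s)=\bar F(x)e^{O(r^3/\sqrt n)}$. The additive errors are at most $Kn^{-1/2}\bar F(x)$, so
\[
\big|\ln\{I_2(x)/\bar F(x)\}\big|\leq K(1+x^3)/\sqrt n,
\]
uniformly in $\varepsilon$. By \eqref{eq:lusin} and the continuity of the bounds in $x$, the same holds with $\theta(0)$ in place of $\theta_\varepsilon$ for $x\leq c\sqrt n$. The event on which $\Gamma\cap\cE$ fails or $\hat\theta_n\neq\theta(0)$ has probability at most $Ke^{-n/K}$. This is at most $Kn^{-1/2}\bar F(x)$ for small $c$, and \eqref{eq:Cramer} follows.
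\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
By continuity in $x$, \eqref{eq:Cramer} also holds for $\PP(|T_n|^2\geq x^2)$ when $0<x\leq c\sqrt n$. Evaluate it at the observed value of $|T_n|$, divide by $n$, and use $-2\ln\PP(\chi_d^2>x^2)\sim x^2$ as $x\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
(a) Some component of $\psi_{\theta_0}$ lies outside the span of the components of $s_{\cU,\theta_0}$ in $L^1$. Hence there is a bounded function $u$, of variance $1$ under $\cH_0$, such that $\EE_{\theta_0}(us_{\cU,\theta_0})=0$ and $\EE_{\theta_0}(u\psi_{\theta_0})\neq0$. For the kernel $u-\EE_\theta u$, the matrix $G_\theta$ is the gradient of $\theta\mapsto\EE_\theta u$. It vanishes at $\theta_0$, and it is continuous because the expansion \eqref{eq:taylor} is uniform. Thus $\Sigma_\theta\to1$ and $N_\theta\to N\neq0$ as $\theta\to\theta_0$.

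Multiply this kernel by the sign of $NR^{-1/2}A(\theta-\theta_0)$, with $\mathrm{sign}(0)=1$. This leaves $\Sigma_\theta$ unchanged and multiplies $N_\theta$ by the same sign, which equals $\mathrm{sign}(N\cZ)$ at $\vartheta_n$. By Theorem~\ref{thm:1}, $T_n$ converges in law to $|N\cZ|+(1-|N|^2)^{1/2}\cY$, whose mean is positive.

(b) The sets $Q_j=j\sqrt2+\mathbb Q$, $j\geq1$, are disjoint, countable and dense. Let $\omega(\theta)=j$ on $Q_j$ and $\omega(\theta)=1$ elsewhere, and put $h_\theta(x)=\sin\{\omega(\theta)(x-\theta)\}$. For the sample mean $\bar X$, one has $\Sigma_\theta=(1-e^{-2\omega^2})/2-\omega^2e^{-\omega^2}\geq0.06$, so \ref{B1} holds.

Almost surely, $2\pi$ and the numbers $X_i-\bar X$, $i<n$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is a least $j$ such that $\sin\{j(X_i-\bar X)\}>1/2$ for all $i<n$. Let $\tilde\theta_n$ be the first point, in a fixed enumeration of $Q_j$, that is within $\varepsilon_n$ of $\bar X$ and preserves these inequalities when substituted for $\bar X$. Then $U_n(\tilde\theta_n)\geq(n-3)/(2n)$.
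\end{proof}

\begin{proof}[\bf Proof of Propositions~\ref{prp:2} and~\ref{prp:3}]
In both cases, one can take $\psi_\theta(x)=(y,y^2-v)^\top$, where $v$ is the null variance of $y$. Then $A_\theta=\sigma^{-1}\mathrm{diag}(1,2v)$ and $L(x)=K(1+x^2)$. The densities are positive and continuous, and all their moments are locally bounded in $\eta$. This gives \ref{B3} and \ref{B4}, and Chebyshev's inequality gives \ref{B5}. The matrices $\Sigma_\theta$, $N_\theta$ and $\tilde M_\theta$ are constant by location--scale invariance. It remains to check \ref{B2} and the invertibility of $\Sigma_\theta$, as both kernels have at most polynomial growth.

In Example~1, $s$ and $\partial_\eta^2f/f$ are bounded by polynomials in $|x|$, because $\phi(u)/\Phi(u)\leq K(1+|u|)$. This gives \ref{B2}. A nontrivial linear combination of the components of $h^{(1)}$ is bounded and not almost surely zero, so it is not a linear combination of $y$ and $y^2-1$. Hence $\Sigma_\theta$ is invertible. Finally, $L$ has an exponential moment, and Bernstein's inequality gives the exponential version of \ref{B5}.

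In Example~2, choose $\rho_0$ so small that $\lambda+\alpha_2$ stays above a constant exceeding $4/3$. Then $f$ is continuously differentiable in $\eta$, its score has polynomial growth, and its gradient is absolutely continuous along segments. The only second derivative that can be unbounded near $y=0$ is the one in $\mu$, which is $O(1+|y|^{\lambda+\alpha_2-2})$ there. One can thus take $b=K(|y|^{-a}+|y|^K)$ for some $a\in(0,2/3)$, and \ref{B2} follows. The functions $1$, $y$, $y^2$, $|y|^\lambda\mathrm{sign}(y)$ and $|y|^\lambda\ln|y|$ are linearly independent, so $\Sigma_\theta$ is invertible.
\end{proof}

\appendix
\section{Technical lemmas}\label{app:A}

Let $X_1,X_2,\ldots$ be iid, and let $\xi_i=\xi(X_i)=(Y_i,Z_i)\in\R^d\times\R^p$ be centered with covariance matrix $\Lambda$. Put $S=(S_Y,S_Z)=n^{-1/2}\sum_{i=1}^n\xi_i$. Given a set $\cG$, let $\cE_n$ be the event that at least one of the first $\lfloor n/p\rfloor$ consecutive groups of $p$ observations falls in $\cG$. The constants in this appendix depend only on $d$, $p$, $q$ and $K_0$.

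The first lemma is a Berry--Esseen bound in $S_Y$ and a local limit theorem in $S_Z$. No smoothness is assumed of the law of $Y_1$. Its proof combines the classical method of compositions \cite{Saz} with the splitting off of an absolutely continuous component, as in Prokhorov's local limit theorem.

\begin{lem}\label{lem:1}
Let $q\geq3$, and suppose that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\Lambda\geq K_0^{-1}\Id$ and $\EE|\xi_1|^3+\EE|Z_1|^{2q}\leq K_0$;
\item $\PP(\cE_p)\geq K_0^{-1}$, and the law of $Z_1+\cdots+Z_p$ restricted to $\cE_p$ has a density bounded by $K_0\ind\{|z|\leq K_0\}$.
\end{enumerate}
Then, for every $n\geq1$, every convex $C\subseteq\R^d$ and every $V\subseteq\R^p$,
\[
\big|\PP(\cE_n,\ S\in C\times V)-\Phi_\Lambda(C\times V)\big|\leq\frac K{\sqrt n}\int_V(1+|z|)^{-q}\,\rd z .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Let $\mu_n$ be the law of $\xi_1+\cdots+\xi_n$. Write $\mu_n=\lambda_n+\beta_n$ for its restrictions to $\cE_n$ and to the complement. Let $\gamma_n=\Phi_{n\Lambda}$, $\sigma_n=\lambda_n-\gamma_n$ and $w_n(z)=(1+|z|/\sqrt n)^q$. For a signed measure $\sigma$, let $\|\sigma\|_n$ be the least constant such that
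\[
|\sigma(C\times V)|\leq\|\sigma\|_n\int_Vw_n^{-1}
\]
for all $C$ and $V$ as above, and let $[\sigma]_n=\int w_n\,\rd|\sigma|$. Since $w_n(z+z')\leq w_n(z)w_n(z')$, one has $\|\sigma*\sigma'\|_n\leq\|\sigma\|_n[\sigma']_n$. The claim is that $\Delta_n=n^{(p+1)/2}\|\sigma_n\|_n$ is bounded.

As $\lambda_n=0$ for $n<p$ and $\lambda_n\leq n\lambda_p*\mu_{n-p}$ otherwise, $\Delta_n$ is uniformly bounded on any fixed range $n\leq n_0$. For large $n$, write $n=a+b$, where $a,b\geq n/3$ and $a$ is a multiple of $p$. The norms with indices $a,b,n$ are equivalent. From $\lambda_n=\lambda_a*\mu_b+\beta_a*\lambda_b$, one gets
\begin{equation}\label{eq:rec}
\sigma_n=\sigma_a*(\mu_b-\gamma_b)+\beta_a*\sigma_b+(\mu_a-\gamma_a)*\gamma_b+\gamma_a*(\mu_b-\gamma_b).
\end{equation}

\emph{The terms with a Gaussian factor.} Let $F(x)=\gamma_b(C\times V-x)$ and $I=n^{-p/2}\int_Vw_n^{-1}$. For $0\leq i\leq3$, the derivatives of $F$ of order $i$ at $(y,z)$ are bounded by $KIn^{-i/2}w_n(z)$. The remainder of its second-order Taylor expansion at $(y,z)$, for an increment $x'=(y',z')$, is therefore at most
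\[
KIw_n(z)\big(n^{-3/2}|x'|^3+n^{-q/2}|z'|^q\big).
\]
Indeed, one uses the third derivatives if $|z'|\leq\sqrt n$, and bounds each term separately otherwise. Replace the $a$ summands by Gaussian ones, one at a time, as in Lindeberg's method. The intermediate sums satisfy $\EE w_n\leq K$ by Rosenthal's inequality. Hence $\|(\mu_a-\gamma_a)*\gamma_b\|_n\leq Kn^{-(p+1)/2}$, and the last term of \eqref{eq:rec} obeys the same bound.

\emph{A smoothing measure.} Denote Fourier transforms by hats, with argument $(u,v)\in\R^d\times\R^p$. By (i), there is $r_0>0$ such that $|\hat\mu_1(u,v)|\leq e^{-(|u|^2+|v|^2)/K}$ for $|u|,|v|\leq r_0$. For each $v$, there is a real $\omega$ such that
\[
\PP(\cE_p)-|\hat\lambda_p(0,v)|=\int\{1-\cos(v^\top z-\omega)\}\,\rd\lambda_p .
\]
Uniformly in $|v|\geq r_0$, the part of $\{|z|\leq K_0\}$ where the integrand is at most $s$ has volume $O(\sqrt s)$. By (ii), the integral is thus at least some $2c>0$. Also $|\hat\lambda_p(u,v)-\hat\lambda_p(0,v)|\leq K|u|$. So there is $r_1\in(0,r_0]$ such that
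\[
|\hat\lambda_p|+|\hat\beta_p|\leq1-c\quad\text{for }|u|\leq r_1,\ |v|\geq r_0 .
\]
Fix a probability measure $\kappa$ on $\R^d\times\{0\}$ whose Fourier transform vanishes for $|u|>r_1$. It is claimed that
\begin{equation}\label{eq:tv}
[(\mu_b-\gamma_b)*\kappa]_n+[\beta_a]_n\to0,
\end{equation}
uniformly over the laws satisfying (i) and (ii). By the Cauchy--Schwarz inequality and the moment of order $2q$, it suffices to prove this without the weight $w_n$. The mass of $\beta_a$ is exponentially small.

Let $j=\lfloor b/p\rfloor$, and let $\mu_b'$ be the restriction of $\mu_b$ to the event that at least two groups fall in $\cG$. The mass of $\mu_b-\mu_b'$ is exponentially small. For $|u|\leq r_1$ and $|v|\geq r_0$, the binomial formula gives $|\hat\mu_b'|\leq j^2(1-c)^{j-2}|\hat\lambda_p|^2$. Moreover, $\int|\hat\lambda_p(u,v)|^2\rd v\leq K$ by (ii) and Plancherel's theorem. The integral of $|\hat\mu_b'|$ over this region is thus exponentially small. For $|u|\leq r_1$ and $|v|\leq r_0$, $\hat\mu_b'$ is exponentially close to $\hat\mu_1^b$, which has a Gaussian bound.

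After rescaling by $\sqrt b$, it follows from (i) and dominated convergence that the Fourier transforms of $\mu_b'*\kappa$ and $\Phi_\Lambda$ differ by $o(1)$ in $L^1$. Their densities then differ by $o(1)$ in supremum norm. They also differ by $o(1)$ in $L^1$, because the laws $\Phi_\Lambda$ are uniformly tight and $\mu_b'*\kappa$ has mass at most $1$. The rescaled measure $\gamma_b*\kappa$ also approaches $\Phi_\Lambda$ in total variation. All these estimates are uniform, and \eqref{eq:tv} follows.

\emph{Induction.} Suppose that $\kappa$ gives mass at least $3/4$ to the open ball of radius $s$. The smoothing inequality for convex sets \cite[Section~11]{BR} states that, for finite measures $\mu,\gamma$ on $\R^d$,
\[
\sup_C|(\mu-\gamma)(C)|\leq2\sup_C|\{(\mu-\gamma)*\kappa\}(C)|+2\sup_C\gamma\{\dist(\cdot,\partial C)\leq2s\}.
\]
Apply it to $\lambda_n(\cdot\times V)$ and $\gamma_n(\cdot\times V)$. The density of the latter is at most $KI\phi_{Kn\Id}$, so \eqref{eq:shell} yields $\|\sigma_n\|_n\leq2\|\sigma_n*\kappa\|_n+Kn^{-(p+1)/2}$. With \eqref{eq:rec} and \eqref{eq:tv}, this gives
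\[
\Delta_n\leq\tfrac14(\Delta_a+\Delta_b)+K
\]
for all $n$ beyond a constant $n_0$. The result follows by induction.
\end{proof}

The second lemma turns this bound into a relative one by means of Cram\'er's exponential change of measure.

\begin{lem}\label{lem:2}
In addition to {\upshape(i)} and {\upshape(ii)}, suppose that $\EE e^{|\xi_1|/K_0}\leq K_0$ and that $|\xi_1|,\ldots,|\xi_p|\leq K_0$ on $\cE_p$. Let $1\leq r\leq c\sqrt n$ and $|z|\leq c\sqrt n$. Let $V$ be a ball with center $z$, radius at most $1$ and volume $|V|$, and let $C\subseteq\R^d$ be convex, possibly empty. Then each of the numbers
\[
\PP(\cE_n,\ S\in C^c\times V),\qquad \Phi_\Lambda(C^c\times V)
\]
is at most $e^{Kr^3/\sqrt n}$ times the other, plus $Kn^{-1/2}|V|e^{-(r^2+|z|^2)/K}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
For $y\in\R^d$, let $\zeta=(y,z)$, and define
\[
H_y=\{y'\notin C:|y'-y|\leq1\}\times V,\qquad H_y'=\{y'\notin C:|y'-y|\leq2\}\times V .
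\]
The function $\mathcal L(\tau)=\ln\EE e^{\tau^\top\xi_1}$ has bounded third derivatives near $0$. Hence, if $|\zeta|\leq c_1\sqrt n$ with $c_1$ small, there is $\tau$ such that $\nabla\mathcal L(\tau)=\zeta/\sqrt n$, and
\[
\sqrt n\,\tau=\Lambda^{-1}\zeta+O(|\zeta|^2/\sqrt n),\qquad
n\mathcal L(\tau)=\tfrac12\zeta^\top\Lambda^{-1}\zeta+O(|\zeta|^3/\sqrt n).
\]
Let $\tilde\PP$ be obtained by weighting the law of each $X_i$ by $\exp\{\tau^\top\xi_i-\mathcal L(\tau)\}$. Under $\tilde\PP$, the vectors $\xi_i-\zeta/\sqrt n$ are centered, with covariance matrix $\tilde\Lambda=\Lambda+O(|\zeta|/\sqrt n)$. They satisfy (i) and (ii) with a larger constant, since the weights of $X_1,\ldots,X_p$ are bounded above and below on $\cE_p$.

Put $e_\zeta=(1+|\zeta|)^3/\sqrt n$. On $\{S\in H_y\}$, one has
\[
\frac{\rd\PP}{\rd\tilde\PP}=e^{O(e_\zeta)}F(S),\qquad
F(x)=\exp\big(-\zeta^\top\Lambda^{-1}x+\tfrac12\zeta^\top\Lambda^{-1}\zeta\big)=\frac{\phi_\Lambda(x)}{\phi_\Lambda(x-\zeta)} .
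\]
The function $F(y',z')$ is the product of a function of $z'$ and a function of $y'$ whose upper level sets are convex. The first factor of $H_y$ is a difference of nested convex sets. Integrating Lemma~\ref{lem:1} over level sets therefore gives
\[
\tilde\EE\{F(S);\ \cE_n,\ S\in H_y\}=\int_{H_y}F(x)\phi_{\tilde\Lambda}(x-\zeta)\,\rd x
+O\Big\{n^{-1/2}\int_V\ \sup_{y':\,(y',z')\in H_y}F(y',z')\,\rd z'\Big\}.
\]
The first term on the right is $\Phi_\Lambda(H_y)\{1+O(|\zeta|/\sqrt n)\}$.

For the second term, note that $F\leq K\phi_\Lambda$ on $H_y$. Each $y'\notin C$ lies on the boundary of an open half-space disjoint from $C$. For $(y',z')\in H_y$ and $|u|\leq1$, one has $\phi_\Lambda(y'+u,z')\geq K^{-1}\phi_\Lambda(y',z')e^{-|v^\top u|}$, where $v$ does not depend on $u$ and $|v|\leq K(1+|\zeta|)$. By symmetry, the integral of $e^{-|v^\top u|}$ over any half of the unit ball is half its integral over the ball. It is thus at least $1/\{K(1+|\zeta|)\}$. Consequently,
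\begin{equation}\label{eq:local}
\PP(\cE_n,\ S\in H_y)=e^{O(e_\zeta)}\Big[\Phi_\Lambda(H_y)+O\Big\{\frac{1+|\zeta|}{\sqrt n}\,\Phi_\Lambda(H_y')\Big\}\Big].
\end{equation}

The two numbers to be compared are the integrals over $y\in\R^d$ of $\PP(\cE_n,S\in H_y)$ and $\Phi_\Lambda(H_y)$, divided by the volume of the unit ball. Likewise, $\int\Phi_\Lambda(H'_y)\,\rd y\leq K\Phi_\Lambda(C^c\times V)$. Take $c\leq c_1/2$, and distinguish three regions.

Where $|\zeta|\leq r$, \eqref{eq:local} compares the two integrals up to a factor $e^{Kr^3/\sqrt n}$ and a term $Krn^{-1/2}\Phi_\Lambda(C^c\times V)$ inside the brackets. For small $c$, this term is absorbed into the factor, in either direction.

Where $r<|\zeta|\leq c_1\sqrt n$, one has $\Phi_\Lambda(H_y')\leq K|V|e^{-|\zeta|^2/K}$ and $e_\zeta\leq8c_1|\zeta|^2$. For small $c_1$, \eqref{eq:local} shows that the integrands differ by at most $Kn^{-1/2}|V|e^{-|\zeta|^2/K}$. The integral of this bound has the required size.

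Where $|\zeta|>c_1\sqrt n$, one has $|y|>c_1\sqrt n/2$. The first integral is then at most $K\PP(\cE_n,\ |S_Y|>c_1\sqrt n/2-1,\ S_Z\in V)$. Take a union bound over the group that falls in $\cG$. Its contribution to $S_Y$ is at most $K/\sqrt n$. Applying (ii) to this group and Bernstein's inequality to the other observations gives the bound $Kn^{1+p/2}|V|e^{-n/K}$. The Gaussian integral is at most $K|V|e^{-n/K}$. Both bounds have the required size because $r^2+|z|^2\leq2c^2n$.
\end{proof}

\end{document}
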